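# Exact Minimax Optimality of the EM-ML Algorithm among Deterministic Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-likelihood errors of the EM-ML algorithm for PET reconstruction are known to decrease and to sum to at most $\mathcal D(\widehat\lambda,\lambda^0)$, the Kullback discrimination between a maximum-likelihood image and the starting image. We prove a converse for every deterministic method that reaches the system matrix only through forward and back projections, when the number of pixels is unrestricted. Given such a method and a nonnegative nonincreasing sequence with sum less than $R$, we construct a consistent problem with $\mathcal D(\widehat\lambda,\lambda^0)\le R$ on which the method's errors dominate the sequence term by term. The problem is finite if the sequence has finitely many nonzero terms, and countable otherwise. Hence the minimax error after $k$ iterations is exactly $R/(k+1)$, EM-ML attains it, and the known rate $o(k^{-1})$ cannot be improved on countable problems. The finite lower bound extends to randomized methods if the projections carry an arbitrarily small adversarial error. We also give deterministic lower bounds for a prescribed number of pixels.

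**Keywords:** positron emission tomography, expectation-maximization, iterative image reconstruction, oracle complexity

## I. EM-ML and Other Projection Methods

A PET reconstruction problem consists of a $B\times D$ matrix $P=(p_{bd})$, a count vector $n^*$ and a starting image $\lambda^0>0$. Row $b$ of $P$ is the probability distribution of the tube that records an emission from pixel $b$. We scale $n^*$ and $\lambda^0$ to have sum 1 and assume that every tube with counts is seen by some pixel. The forward projection of an image $\lambda$ is $\lambda^*=P'\lambda$, and the back projection of $w\in\mathbb R^D$ is $Pw$.

Up to a constant, the Poisson log-likelihood is
$$\ell(\lambda)=\sum_d n_d^*\log\lambda_d^*-\sum_d\lambda_d^* .$$
Let $\widehat\lambda\ge0$ be a maximizer, and call $E(\lambda)=\ell(\widehat\lambda)-\ell(\lambda)$ the *error* of $\lambda$. Write
$$\mathcal D(u,v)=\sum_i\Big(u_i\log\frac{u_i}{v_i}-u_i+v_i\Big).$$
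The problem is *consistent* if $\widehat\lambda^*=n^*$, in which case $E(\lambda)=\mathcal D(n^*,\lambda^*)$. A *countable* problem has a block-diagonal matrix with countably many finite blocks, and $E$ and $\mathcal D$ are summed over the blocks.

The EM-ML iteration [1, 2] is
$$\lambda_b^{k+1}=\lambda_b^k\sum_d p_{bd}\frac{n_d^*}{\lambda_d^{*k}}. \tag{1}$$
Gregor, Olesen and Thomason [3] showed for consistent data that
$$E(\lambda^0)\ge E(\lambda^1)\ge\cdots\qquad\text{and}\qquad\sum_{k\ge0}E(\lambda^k)\le\mathcal D(\widehat\lambda,\lambda^0), \tag{2}$$
and deduced that $E(\lambda^k)=o(k^{-1})$. The underlying inequalities go back to Cover [4] and to Csiszár and Tusnády [5]. For arbitrary data, and for bounds of order $1/k$, see [6, 7, 8]. Neither the matrix nor the number of pixels appears in (2). We ask whether another method can have a better guarantee of this kind.

A *projection method of width $s$* is given $n^*$ and $\lambda^0$, but not $P$. Its iteration $k\ge1$ has three parts:

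1. It submits up to $s$ vectors $w$ at once and receives their back projections $Pw$.
2. It obtains up to $s$ forward projections $P'v$, one after another.
3. It announces an estimate $x^k\ge0$.

Iteration 0 consists of parts 2 and 3. The submitted vectors may have any signs. They and the estimates may be arbitrary functions of everything seen so far, with no limit on computation or memory. The width is any fixed positive integer. Methods are deterministic, and projections exact, except in Section V.

EM-ML has width 1. The model also includes matrix-free over-relaxation, line search, momentum, conjugate gradient and quasi-Newton schemes. A subiteration of an ordered-subsets method [9] counts as one iteration.

Let $\mathcal C(R)$ be the class of finite problems with uniform $\lambda^0$ that have a maximizer with $\mathcal D(\widehat\lambda,\lambda^0)\le R$. Our main result, Theorem 1, shows that every error sequence permitted by (2) can be forced on every method, up to an arbitrarily small increase of $\mathcal D(\widehat\lambda,\lambda^0)$. In particular, for all $k\ge0$, $s\ge1$ and $R>0$,
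$$\min_{\text{methods of width }s}\ \sup_{\mathcal C(R)}\ E(x^k)=\frac{R}{k+1}, \tag{3}$$
and EM-ML attains the minimum. The problems used to prove (3) have a number of pixels at least exponential in $k$. Corollaries 1 and 4 give lower bounds when $B$ is prescribed.

Accelerating (1) has long been a goal [9, 10]. Hanzely, Richtárik and Xiao [11] report $k^{-2}$ behavior of accelerated Bregman methods on Poisson problems. In the other direction, Dragomir et al. [12] rule out acceleration for general relatively smooth optimization, and Aguirre and Ostrovskii [13] do so for smoothness relative to entropy. Those two results concern general classes of convex functions. Here the objective must be a Poisson likelihood, and the method may use arbitrary projections in addition to values and gradients.

Choosing a matrix in response to matrix-vector queries is a technique of Nemirovski [14]. The idea of geometrically shrinking classes that remain indistinguishable for many rounds comes from the distributed lower bounds of Kuhn, Moscibroda and Wattenhofer [15]. The exponent $1/(k+1)$ has an analogue in streaming set cover [16].

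## II. The EM-ML Bound

We include the known argument for (2), since we need it for inconsistent data too.

**Proposition 1** *The relations (2) hold for every finite or countable problem and every maximizer $\widehat\lambda$. Hence $E(\lambda^k)\le\mathcal D(\widehat\lambda,\lambda^0)/(k+1)$.*

*Proof:* Monotonicity is the classical property of EM [2, 3]. If $\widehat\lambda_b>0$, stationarity gives $\sum_d p_{bd}n_d^*/\widehat\lambda_d^*=1$, where sums run over tubes with counts. Jensen's inequality with these weights gives
$$\log\frac{\lambda_b^{k+1}}{\lambda_b^k}\ge\sum_d p_{bd}\frac{n_d^*}{\widehat\lambda_d^*}\log\frac{\widehat\lambda_d^*}{\lambda_d^{*k}} .$$
Multiply by $\widehat\lambda_b$ and sum over $b$. Since $\widehat\lambda$ and $\lambda^{k+1}$ both have the same total as $n^*$, we obtain
$$\mathcal D(\widehat\lambda,\lambda^k)-\mathcal D(\widehat\lambda,\lambda^{k+1})\ge\sum_d n_d^*\log\frac{\widehat\lambda_d^*}{\lambda_d^{*k}}+\sum_b(\lambda_b^k-\widehat\lambda_b)=E(\lambda^k).$$
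Summing over $k$ proves (2). The argument does not use the scaling of $n^*$ or $\lambda^0$, so it applies to each block of a countable problem. $\square$

## III. Concealing the Solution

We fix $n^*$, $\lambda^0$ and a provisional matrix $P_0$, and revise the matrix while the method runs. *Stage $k\ge1$* takes place after the method submits its back-projection vectors for iteration $k$ and before it receives the answers. At this stage we replace $P_{k-1}$ by $P_k$. All of iteration $k$ is answered from $P_k$.

Call an update $P\to P+ch'$ *invisible* if

- $c$ is orthogonal to every vector forward projected or announced in earlier iterations, and
- $h$ is orthogonal to every vector back projected in earlier iterations.

If all updates are invisible, the final matrix $P$ agrees with every answer given. Running the method on $P$ therefore produces the same queries and estimates. Moreover,
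$$P'x^k=P_k'x^k. \tag{4}$$

We use a standard rounding argument (cf. [17]).

**Proposition 2** *Let $S$ be a finite set, let $0<\rho<1$, and let fewer than $m$ vectors in $\mathbb R^S$ be given. There is $a\in[0,1]^S$ such that $a-\rho\mathbf 1$ is orthogonal to $\mathbf 1$ and to the given vectors, at least $\rho|S|-m$ entries of $a$ equal 1, and at most $\rho|S|+m$ entries are nonzero.*

*Proof:* The points of the cube that satisfy these at most $m$ equations form a polytope containing $\rho\mathbf 1$. Let $a$ be a vertex. At most $m$ of its entries lie in $(0,1)$. Otherwise a small nonzero solution of the homogeneous equations, supported on those entries, could be both added and subtracted. Both counts follow because the entries sum to $\rho|S|$. $\square$

The next proposition changes the rows of a shrinking set of pixels without contradicting any earlier answer.

**Proposition 3** *Let $0<\rho\le1/2$, and let $X$ be a set of at least $4m\rho^{-q}$ pixels with a common row $r_0$. Suppose that probability vectors $r_1,\dots,r_q$ are chosen at $q$ consecutive stages, that $\rho r_i\le r_{i-1}$, and that $r_i-r_{i-1}$ is orthogonal to all vectors back projected in iterations preceding its stage. Suppose also that fewer than $m$ vectors are forward projected or announced before the last of these stages.*

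*Then there are invisible updates $c_i(r_i-r_{i-1})'$, with $c_i$ supported on $X$, that keep all rows probability vectors and leave at least $\rho^q|X|/2$ pixels with row $r_q$.*

*Proof:* Put $C_0=X$. Suppose that the pixels in $C_{i-1}$ have row $r_{i-1}$. Apply Proposition 2 on $C_{i-1}$ to the restrictions of all vectors forward projected or announced so far, and call the result $a_i$. Define
$$c_i=\frac{a_i-\rho\mathbf 1}{1-\rho}\ \text{ on }C_{i-1},\qquad C_i=\{b\in C_{i-1}:a_i(b)=1\},$$
and extend $a_i$ and $c_i$ by zero. The update is invisible. The row of $b\in C_{i-1}$ becomes
$$r_{i-1}+c_i(b)(r_i-r_{i-1})=a_i(b)\,r_i+(1-a_i(b))\,\frac{r_{i-1}-\rho r_i}{1-\rho}. \tag{5}$$
This is a convex combination of probability vectors, and it equals $r_i$ on $C_i$. Finally, $|C_i|\ge\rho|C_{i-1}|-m$ gives
$$|C_i|\ge\rho^i|X|-2m\ge\rho^i|X|/2\qquad(i\le q).\qquad\square$$

In our first application, a few pixels have rows equal to the data. They are hidden among decoys whose rows are concentrated on few tubes. A forward projection shows where the current decoys are concentrated, and the next back projection can eliminate them. Doing so only uncovers another generation of decoys.

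**Proposition 4** *Let $K\ge0$ be an integer, $G>0$ and $0<\delta\le1/2$. Put*
$$\theta=e^{-G},\qquad\rho=\theta\delta/2,\qquad m=(s+1)(K+1)+1.$$
*Let $D\ge m/\delta$ and $B\ge4m\rho^{-(K+1)}$, and let $n^*$ and $\lambda^0$ be uniform. Whatever vectors a method of width $s$ submits and announces, invisible updates at stages $1,\dots,K+1$ produce a consistent problem with*
$$\mathcal D(\widehat\lambda,\lambda^0)\le(K+1)\Big(G+\log\frac2\delta\Big)+\log2 \tag{6}$$
*for some maximizer $\widehat\lambda$, and*
$$E(x^k)\ge\big(1-2(K+1)\delta\big)G-2\qquad(0\le k\le K). \tag{7}$$

*Proof:* For $0\le i\le K$, apply Proposition 2 on the tubes, with proportion $\delta$, to the vectors submitted for back projection in iterations $1,\dots,i$. Call the result $\alpha_i$. Thus $\alpha_0$ is chosen at the outset and $\alpha_i$ at stage $i$. Define
$$r_i=\theta n^*+(1-\theta)\frac{\alpha_i}{\delta D}\quad(0\le i\le K),\qquad r_{K+1}=n^*.$$
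These are probability vectors with entries in $[\theta/D,\,1/(\delta D)]$, so $\rho r_i\le r_{i-1}/2$. For $i\le K$, the vector
$$r_i-n^*=\frac{1-\theta}{\delta D}(\alpha_i-\delta\mathbf 1) \tag{8}$$
is orthogonal to the back-projection vectors of iterations $1,\dots,i$. Hence, for $1\le i\le K+1$, the difference $r_i-r_{i-1}$ is orthogonal to those of iterations $1,\dots,i-1$.

Give every pixel the row $r_0$ in $P_0$, and apply Proposition 3 with $q=K+1$. In the final matrix, at least $\rho^{K+1}B/2$ pixels have row $n^*$. The uniform distribution $\widehat\lambda$ on these pixels fits the data exactly and satisfies (6).

Let $Z$ be the union of the supports of $\alpha_0,\dots,\alpha_K$. Each support has at most $\delta D+m\le2\delta D$ tubes, so
$$z:=|Z|/D\le2(K+1)\delta .$$
We claim that the bound in (7) holds for every $x\ge0$ that satisfies
$$x_d^*\le\frac{2\theta}{D}\sum_bx_b\qquad\text{for all }d\notin Z. \tag{9}$$
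The error of $x=0$ is infinite. Otherwise, rescaling $x$ to have sum 1 preserves (9) and does not increase $E(x)$. For the rescaled vector, use (9) outside $Z$ and the log-sum inequality on $Z$:
$$E(x)=\sum_d\frac1D\log\frac{1}{Dx_d^*}\ge(1-z)(G-\log2)+z\log z\ge(1-z)G-2 .$$
This proves the claim.

Outside $Z$, all of $r_0,\dots,r_K$ equal $\theta/D$. The same is therefore true of every row of $P_k$ for $k\le K$. By (4), each of $x^0,\dots,x^K$ satisfies (9). $\square$

With a uniform start, Proposition 1 bounds the error of EM-ML by $(\log B)/(k+1)$. For fixed $s$, the following corollary shows that this is asymptotically optimal as $B\to\infty$ whenever $k=o(\log B/\log\log B)$.

**Corollary 1** *For every $B\ge3$, every $k\ge0$ and every method of width $s$, there is a consistent problem with $B$ pixels and uniform start on which*
$$E(x^k)\ge\frac{\log(B/s)}{k+1}-\log\log B-7 .$$

*Proof:* We may assume that the right side is positive. Take $K=k$ and $L=\log(B/(4m))$. Since $4m\le12s(k+1)\le s\,12^{k+1}$,
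$$\frac{L}{k+1}\ge\frac{\log(B/s)}{k+1}-2.5 .$$
In particular, $1<L\le\log B$. Set $\delta=1/(2L)$ and $G=L/(k+1)-\log(4L)$. Then $G>0$, $B=4m\rho^{-(k+1)}$ and $2(k+1)\delta G\le1$. Proposition 4 gives $E(x^k)\ge G-3$, and $2.5+3+\log4<7$. $\square$

## IV. Error Sequences

As $G\to\infty$ and then $\delta\to0$, the ratio of the bounds (7) and (6) tends to $1/(K+1)$. Giving the construction only a small share of the total activity scales both quantities by that share. The limiting ratio can therefore be approached for any prescribed $R$.

**Theorem 1** *Let $\varepsilon_0\ge\varepsilon_1\ge\cdots\ge0$ and $\sum_k\varepsilon_k<R$. For every deterministic projection method there is a consistent problem with a maximizer $\widehat\lambda$ such that*
$$\mathcal D(\widehat\lambda,\lambda^0)\le R\qquad\text{and}\qquad E(x^k)\ge\varepsilon_k\quad\text{for all }k\ge0 .$$
*If only finitely many $\varepsilon_k$ are nonzero, the problem is finite and both $\lambda^0$ and $n^*$ are uniform. Otherwise it is countable.*

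*Proof:* Put $g_j=\varepsilon_j-\varepsilon_{j+1}$ and $J=\{j:g_j>0\}$. Since $\varepsilon_k\to0$,
$$\varepsilon_k=\sum_{j\ge k}g_j,\qquad\sum_k\varepsilon_k=\sum_j(j+1)g_j .$$
Choose $\zeta\in(0,1)$ and $\gamma>0$ with $(1-\zeta)^{-1}\sum_k\varepsilon_k+\gamma\le R$. For $j\in J$, choose $\delta_j>0$ with $2(j+1)\delta_j\le\zeta$, and put
$$A_j=(j+1)\Big(\frac{2}{1-\zeta}+\log\frac{2}{\delta_j}\Big)+\log2 .$$
Next choose positive rational weights $\eta_j$ with $\sum_j\eta_j<1$ and $\sum_j\eta_jA_j\le\gamma$. Finally, put
$$G_j=\frac{g_j/\eta_j+2}{1-\zeta}.$$

For each $j\in J$, take a block of pixels and tubes large enough for Proposition 4 with parameters $(K,G,\delta)=(j,G_j,\delta_j)$. On this block let $\lambda^0$ and $n^*$ be uniform, each with total $\eta_j$. One further block carries the remaining weight and has uniform rows, start and data. On that block we take $\widehat\lambda=\lambda^0$.

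Run the constructions of Proposition 4 simultaneously. Block $j$ receives the restrictions of the submitted vectors, and the restrictions of the estimates divided by $\eta_j$. All updates are invisible, and each block is updated finitely often. This defines one matrix that agrees with the entire run.

Discrimination is additive over blocks and homogeneous of degree one. By (6),
$$\mathcal D(\widehat\lambda,\lambda^0)\le\sum_{j\in J}\Big(\frac{(j+1)g_j}{1-\zeta}+\eta_jA_j\Big)\le R .$$
Every block contributes a nonnegative error, so (7) gives
$$E(x^k)\ge\sum_{j\in J,\ j\ge k}\eta_j\big((1-\zeta)G_j-2\big)=\sum_{j\ge k}g_j=\varepsilon_k .$$

If $J$ is finite, give block $j$ exactly $\eta_jB$ pixels and $\eta_jD$ tubes, where $B$ and $D$ are large multiples of a common denominator of the weights. Then $\lambda^0$ and $n^*$ are uniform. $\square$

It follows that EM-ML is minimax optimal for every continuous monotone way of scoring the first $K+1$ errors.

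**Corollary 2** *Let $\Phi:[0,\infty]^{K+1}\to[0,\infty]$ be nondecreasing in each argument and continuous on $[0,\infty)^{K+1}$. For every $s\ge1$ and $R>0$,*
$$\min_{\text{methods of width }s}\ \sup_{\mathcal C(R)}\ \Phi\big(E(x^0),\dots,E(x^K)\big)=\max_{\substack{\varepsilon_0\ge\cdots\ge\varepsilon_K\ge0\\ \varepsilon_0+\cdots+\varepsilon_K\le R}}\Phi(\varepsilon),$$
*and EM-ML attains the minimum. In particular, (3) holds. The value is unchanged if $\mathcal C(R)$ is restricted to consistent problems.*

*Proof:* By Proposition 1, the score of EM-ML never exceeds the right side. For the reverse inequality, apply Theorem 1 to $t\varepsilon$, extended by zeros, and let $t\uparrow1$. Taking $K=k$ and $\Phi(\varepsilon)=\varepsilon_k$ gives (3). $\square$

The rate $o(k^{-1})$ of [3], which holds for EM-ML on every countable problem with finite $\mathcal D(\widehat\lambda,\lambda^0)$, cannot be sharpened by changing the method.

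**Corollary 3** *Let $R>0$, and let $\omega_k>0$ tend to 0. For every deterministic projection method there is a consistent countable problem with $\mathcal D(\widehat\lambda,\lambda^0)\le R$ on which $E(x^k)\ge\omega_k/k$ for infinitely many $k$.*

*Proof:* Choose $1\le k_1<k_2<\cdots$ with $2\sum_i\omega_{k_i}<R$. The sequence
$$\varepsilon_k=\sum_{i:\,k_i\ge k}\frac{\omega_{k_i}}{k_i}$$
is nonincreasing and has sum $\sum_i(k_i+1)\omega_{k_i}/k_i<R$. Apply Theorem 1. $\square$

These lower bounds also apply to methods for integral equations. Cut one copy of $[0,1]$ into cells of lengths $\lambda_b^0$ and another into cells of lengths $n_d^*$. Give the kernel the value $p_{bd}/n_d^*$ on the corresponding rectangle. The start and the data then become the uniform density. Projections and errors depend on an integrable function only through its cell integrals, so a method acting on functions induces a method of the kind considered here.

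## V. Randomized Methods

The preceding construction makes its updates exactly orthogonal to the queries, which requires knowing the queries. Random updates are nearly orthogonal to queries that are not known in advance. This suffices if projections are slightly inexact, as in the statistical query model [18].

Say that a projector has *tolerance $\nu$* if, for every submitted vector $v$, each entry of its answer is in error by at most $\nu\|v\|_\infty$ times the corresponding entry of the exact projection of $\mathbf 1$. The definition applies to both forward and back projection. The errors may be chosen adversarially.

**Theorem 2** *Let $\varepsilon_0\ge\cdots\ge\varepsilon_K\ge0$ have sum less than $R$, and let $\beta>0$. There is a constant $\Lambda$, depending only on these numbers, with the following property. For every $\nu>0$ and every randomized projection method, there are a consistent problem in $\mathcal C(R)$ and a projector of tolerance $\nu$ such that*
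$$\Pr\{E(x^k)\ge\varepsilon_k\text{ for all }k\le K\}\ge1-\beta .$$
*The data are uniform, and every nonzero $p_{bd}$ lies in $[1/(\Lambda D),\,\Lambda/D]$.*

Since $\Lambda$ does not depend on $\nu$, the difficulty does not come from matrix entries whose range exceeds the precision.

*Proof:* Use the finite construction of Theorem 1, with the further requirement that $\sum_j(j+1)\delta_j\le\beta/2$. Replace each use of Proposition 2 as follows. Take the vector it gives when only the sum is prescribed, and apply a fresh uniformly random permutation to its entries.

The rows remain probability vectors. The counting bounds, consistency and (6) remain valid, as does the implication from (9) to the bound in (7). By (5), the entries of block $j$ lie between $\theta_j/(2\eta_jD)$ and $2/(\delta_j\eta_jD)$, where $\theta_j=e^{-G_j}$. Together with the uniform block, this determines $\Lambda$ independently of $B$, $D$, $s$ and $\nu$.

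Consider the *ideal run*, in which iteration $k$ is answered from $P_k$. We show that its answers are probably within tolerance. If $c\in[-1,1]^N$ has sum zero, $N\ge2$, and $\pi$ is a uniformly random permutation, then
$$\mathbb E\Big(\sum_i c_{\pi(i)}v_i\Big)^2=\frac{\|c\|_2^2\,\|v-\bar v\mathbf 1\|_2^2}{N-1}\le2N\|v\|_\infty^2, \tag{10}$$
where $\bar v$ is the mean of $v$. On each block, the discrepancies in iteration $k$ are
$$(P-P_k)'v=\sum_{i>k}(c_i'v)(r_i-r_{i-1}),\qquad(P-P_k)w=\sum_{i>k}c_i\,(r_i-r_{i-1})'w .$$

In the first sum, each $c_i$ is drawn after $v$ is determined. By (10), $|c_i'v|/\|v\|_\infty$ has expectation $O(\sqrt B)$. The entries of $r_i-r_{i-1}$ are $O(1/D)$, and those of $P'\mathbf 1$ are at least a constant times $B/D$. Thus the smallest tolerance that permits this answer has expectation $O(B^{-1/2})$.

By (8), the second sum involves only the vectors $\alpha_i$ with $i\ge k$, all drawn after $w$ is submitted. Since $\|c_i\|_\infty\le1$, formulas (8) and (10) show that the tolerance needed for this answer has expectation $O(D^{-1/2})$.

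The implied constants do not depend on $B$, $D$ or the method. There are at most $2s(K+1)$ answers. For large $B$ and $D$, Markov's inequality shows that all are within tolerance $\nu$ with probability at least $1-\beta/2$.

Now fix a block $j$ and an iteration $k\le j$, and let $x$ be the restriction of the ideal estimate $x^k$ to that block. Outside the block's set $Z$, the final matrix satisfies
$$p_{bd}=\frac{\theta_j+(1-\theta_j)c_{j+1}(b)}{\eta_jD}\le\frac{\theta_j+a_{j+1}(b)}{\eta_jD}.$$
The vector $a_{j+1}$ is drawn after $x$ is determined, and each of its entries has conditional mean at most $\theta_j\delta_j/2$. Hence $a_{j+1}'x\le\theta_j\sum_bx_b$ except with probability at most $\delta_j$. When this inequality holds, $x$ satisfies (9) on the block. By a union bound, with probability at least $1-\beta/2$ it holds for all $k\le j$ and all blocks. Summing over blocks as in Theorem 1 then gives $E(x^k)\ge\varepsilon_k$ for all $k\le K$.

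Let the actual projector return the answer from $P_k$ when that answer is within tolerance, and the exact answer otherwise. With probability at least $1-\beta$, the actual run coincides with the ideal run and has the required errors. The permutations are independent of the method's random choices. By averaging, some fixed choice of permutations gives the same probability bound. $\square$

## VI. Many Iterations on a Fixed Grid

Corollary 1 gives no information once $k$ exceeds about $\log B/\log\log B$. To go further, we link $N$ copies of the construction so that each must be resolved before work on the next can begin. Methods are again deterministic, and projections exact.

**Theorem 3** *Let $N$, $q$ and $s$ be positive integers, and let $B\ge sN^2(24q)^{q+1}$. For every method of width $s$ there is a consistent problem with $B$ pixels and uniform start on which*
$$E(x^k)\ge\frac{1}{128N^2}\qquad\text{for all }k<Nq .$$

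*Proof:* Put
$$m=(s+1)Nq+1,\qquad\delta=\frac1{8q},\qquad\rho=\frac{\delta}{3},\qquad M=8qm .$$
Since $m\le3sNq$, the pixels can be divided into groups $X_1,\dots,X_N$ of at least $4m\rho^{-q}$ pixels each. Take groups of tubes $Y_1,\dots,Y_{N+1}$, each of size $M$, and let $\mathbf 1_j$ be the indicator of $Y_j$.

For $1\le j\le N$, apply Proposition 2 on $Y_j$, with proportion $1/2$, to the back-projection vectors of iterations $1,\dots,(j-1)q$. If $a$ is the result, put $\sigma_j=2a-\mathbf 1_j$. Then $\sigma_j$ is supported on $Y_j$, has sum zero, and is orthogonal to those vectors. It has at least $M/2-m$ entries equal to each of $+1$ and $-1$. The vector $\sigma_1$ is fixed at the outset, and $\sigma_{j+1}$ is chosen at stage $jq$. Put $\sigma_{N+1}=0$.

At stage $(j-1)q+i$, for $0<i<q$, apply Proposition 2 on $Y_j$ with proportion $\delta$. As the given vectors, use $\mathbf 1_j+\sigma_j$ and its entrywise products with all back-projection vectors submitted so far. If $\alpha$ is the result, let $\tau_{j,i}$ be the entrywise product of $\alpha/\delta$ and $\mathbf 1_j+\sigma_j$. This vector has sum $M$, entries in $[0,2/\delta]$, and at most $2m$ nonzero entries. It has the same inner product as $\mathbf 1_j+\sigma_j$ with every back-projection vector submitted so far.

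Define the probability vectors
$$\begin{aligned}
r_{j,0}&=\frac{\mathbf 1_j+\mathbf 1_{j+1}}{2M},\\
r_{j,i}&=\frac{\mathbf 1_j+\tau_{j,i}+2\cdot\mathbf 1_{j+1}}{4M}\qquad(0<i<q),\\
r_{j,q}&=r_{j,0}+\frac{\sigma_j-\sigma_{j+1}}{4M}.
\end{aligned}$$
They vanish outside $Y_j\cup Y_{j+1}$, and their entries on that set lie in $[1/(4M),\,3/(4M\delta)]$. Hence $\rho r_{j,i}\le r_{j,i-1}$. For every $0\le i\le q$, the vector
$$r_{j,i}-r_{j,0}-\frac{\sigma_j}{4M}$$
is orthogonal to the back-projection vectors of iterations up to $(j-1)q+i$. Consecutive differences therefore have the orthogonality required in Proposition 3.

Start the pixels of $X_j$ with row $r_{j,0}$, and apply Proposition 3 at stages $(j-1)q+1,\dots,jq$. Take as data
$$n^*=\frac1N\sum_{j=1}^Nr_{j,q}=\frac1N\sum_{j=1}^Nr_{j,0}+\frac{\sigma_1}{4MN}.$$
The last expression shows that $n^*$ is fixed before the method starts. The problem is consistent because every $r_{j,q}$ is a row of the final matrix.

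In each $Y_j$ with $j\le N$, the supports of the $\tau_{j,i}$ cover at most $2(q-1)m$ tubes. Outside these supports, $\sigma_j$ takes each of the values $\pm1$ at least
$$M/2-m-2(q-1)m\ge M/4$$
times. Select exactly $M/4$ such tubes of each sign in each of these groups. Let $U$ equal $\sigma_j$ on the selected tubes of $Y_j$, and 0 elsewhere. Then
$$U'\mathbf 1_j=0\quad(j\le N+1),\qquad U'\tau_{j,i}=0,\qquad U'\sigma_j=M/2\quad(j\le N).$$
Thus $U$ is orthogonal to every $r_{j,i}$ except $r_{N,q}$, which first enters the matrix at stage $Nq$. By (4),
$$U'(x^k)^*=0\quad(k<Nq),\qquad\text{whereas}\qquad U'n^*=\frac1{8N}.$$
As before, we may rescale $x^k$ to have sum 1. Since $\|U\|_\infty=1$, Pinsker's inequality gives
$$E(x^k)\ge\tfrac12\|n^*-(x^k)^*\|_1^2\ge\frac1{128N^2}.\qquad\square$$

**Corollary 4** *There are absolute constants $c>0$ and $B_0$ with the following property. If $B\ge B_0$ and $B^{-1/2}\le\varepsilon\le1/144$, then every method of width 1 needs at least*
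$$\frac{c}{\sqrt\varepsilon}\cdot\frac{\log B}{\log\log B}$$
*iterations to reach error $\varepsilon$ on some consistent problem with $B$ pixels.*

*Proof:* Take $N=\lfloor1/(12\sqrt\varepsilon)\rfloor$, and let $q$ be the largest integer with $(24q)^{q+1}\le\sqrt B$. Then $N^2\le\sqrt B$ and $1/(128N^2)>\varepsilon$, so Theorem 3 shows that $Nq$ iterations are needed. Finally, $N\ge1/(24\sqrt\varepsilon)$ and $q\sim\log B/(2\log\log B)$. $\square$

For comparison, a convex function on the simplex whose gradient is 1-Lipschitz from $\ell^1$ to $\ell^\infty$ can be minimized to error $\varepsilon$ in $O(\sqrt{\log B/\varepsilon})$ iterations [19]. Corollary 4 shows that no deterministic method of width 1 matches this bound on all Poisson likelihoods. We do not claim that EM-ML is optimal when $B$ is fixed and $k$ is large. Nor do the lower bounds cover randomized methods with exact projections, or methods that exploit the entries or the geometry of a particular scanner matrix.
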